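# Learning and Exploring Smoothed Stochastic Object-Oriented MDPs without Enumerating Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic object-oriented MDP, the probability of an effect depends on which of $k$ unknown conditions holds. Each condition is a conjunction of at most $M$ literals over $n$ candidate terms. Known general algorithms take time $n^{\Omega(M)}$, and the problem contains sparse noisy parity. We show that the exponent of $n$ becomes an absolute constant when each rule's probability is drawn independently from an arbitrary interval of length $\sigma$. The conditions may be chosen adversarially and need not form a tree or hierarchy.

Suppose the conditions are mutually exclusive and exhaustive, effects are known and observed, rewards are known, and a planner is available. We give an agent that explores a stationary environment and, with high probability over the draw and its own run, finds a near-optimal policy in time $n^{O(1)}\exp(O(k^2M^2L^3))$. Here $L$ is logarithmic in $1/\sigma$, the horizon and the other parameters. If some states satisfy no condition, the model can still be learned under any fixed distribution in time $n^{O(1)}$ times a function of $k$, $M$, $\sigma$ and the accuracy, but exploration can require $\Omega\big(\binom nM\big)$ episodes.

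## 1. Introduction

Object-oriented MDPs (OO-MDPs) describe dynamics by rules. A condition on objects and their relations determines an effect on their attributes (Diuk et al., 2008). In deterministic domains, the *DOORMAX* algorithm learns a condition by intersecting the situations in which its effect appeared. It never lists the roughly $n^M$ possible conditions, so a designer can offer many candidate terms without knowing which ones matter.

Diuk et al. left open the design of a provably efficient algorithm for stochastic domains. There, several rules can produce the same effect with different probabilities, and an observation no longer says which rule was responsible. Walsh et al. (2009) learn the probabilities when the conditions are given. Algorithms for unknown structure enumerate candidate sets of relevant variables (Strehl et al., 2007; Diuk et al., 2009; Rosenberg & Mansour, 2021). In the worst case, an exponent growing with $M$ appears unavoidable, because a noisy parity of $M$ terms is a set of $2^M$ rules.

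In this paper, we show that this obstacle depends on finely tuned probabilities. We use smoothed analysis (Spielman & Teng, 2004) and perturb just one number per rule. The terms, the conditions and the rest of the world remain arbitrary. We prove two results.

* **Model learning (Theorem 1).** Mutually exclusive smoothed rules can be learned under every input distribution fixed before the perturbation. The time is a fixed polynomial in $n$ times a factor independent of $n$.
* **Exploration (Theorem 2).** If the rules are also exhaustive, the same holds for finding a near-optimal policy, given known and observed effects, known rewards and a planner. No exploratory distribution is supplied. The factor independent of $n$ is exponential in a polynomial of $k$ and $M$, and quasi-polynomial in the other parameters.

The first result does not directly imply the second. In a stationary MDP, the perturbed probabilities themselves determine which states are visited, and they also influence the agent's decisions. Our agent removes both dependences.

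The closest work in learning theory restricts or perturbs the *input distribution*. Decision trees are learnable under smoothed product distributions (Kalai & Teng, 2008; Kalai et al., 2009), and juntas under smoothed Markov random fields (Chandrasekaran & Klivans, 2025). Blanc et al. (2021) learn stochastic trees in quasi-polynomial time under the uniform distribution. Abbe et al. (2021) learn hierarchical polynomials over independent inputs. An agent cannot rely on such distributions, since relations between objects are strongly correlated.

Our learner grows products of features, as in Friedman (1991) and Bach (2008), using a smooth form of the group Lasso (Yuan & Lin, 2006). Its analysis uses Maurey's sampling argument (Pisier, 1981) and integration by parts in the manner of Stein (1981). The main new step is Lemma 2: the learner makes progress on *each hidden rule separately*, although it only observes their mixture. The agent combines Rmax (Brafman & Tennenholtz, 2002), the literal elimination of *DOORMAX*, Winnow (Littlestone, 1988), and a randomized test inspired by the sparse vector technique (Dwork & Roth, 2014).

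## 2. Notation

We consider episodic MDPs with horizon $H$, a known initial distribution, and known rewards in $[0,1]$ per step. A policy is *$\epsilon$-optimal* if its expected total reward is within $\epsilon$ of the best possible. Throughout, $n\ge3$ and $\sigma,\epsilon,\delta\in(0,1)$. Constants in $O(\cdot)$ are absolute. Running time counts real arithmetic operations, including elementary functions and random draws.

We write TV for total variation distance and use the standard *hybrid bound*. For two Markov chains with the same start, the TV between their trajectory laws is at most the sum, over steps, of the expected TV between their one-step transitions. The expectations may be taken along either chain.

## 3. Stochastic Object-Oriented Representation

A *term* is a known Boolean function of the objects, such as $\mathit{touch}_N(\mathit{taxi},\mathit{curb})$ or $\mathit{on}(\mathit{taxi},\mathit{ice})$. The values of the $n$ terms form a vector $x\in\{0,1\}^n$. A *literal* is $x_i$ or $1-x_i$. A *condition* is a conjunction of at most $M$ literals.

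In a slippery Taxi domain, the action *North* might increment $\mathit{taxi}.y$ with one probability at a curb, a second away from curbs on ice, and a third away from both curbs and ice. The agent knows neither these conditions nor their probabilities.

### 3.1. Transition Dynamics

**Definition 1.** A *rule set* on $\mathcal X\subseteq\{0,1\}^n$ consists of at most $k$ conditions, no two of which hold at the same point of $\mathcal X$, and a probability $p_\ell$ for each. Let $v_\ell$ be the indicator of condition $\ell$. Points satisfying no condition have a *default* probability $p_0$. The *firing probability* is
$$f=p_0+\sum_{\ell\ge1}(p_\ell-p_0)v_\ell .$$
The rule set is *complete* if every point of $\mathcal X$ satisfies a condition.

**Definition 2.** A rule set is *$\sigma$-smoothed* if the $p_\ell$, $\ell\ge1$, are independent and uniform on subintervals of $[0,1]$ of length at least $\sigma$. The conditions, the intervals and $p_0$ are arbitrary and unknown. They are fixed before the probabilities are drawn, and the draw happens once.

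**Definition 3.** In a *stochastic OO-MDP*, taking an action in a state starts a known list of at most $G$ *trials*. Each trial has a term vector $x$ and a *type* $g\in\{1,\dots,G\}$, which names an action, an object class and an effect. Trials fire independently, with probability $f_g(x)$ given by the rule set of their type. The next state is a known function of the state, the action and the trial outcomes.

Thus the same rules govern all objects of a class at all time steps.

Complete rule sets need not be the leaves of a decision tree. An example is
$$x_1x_2x_3,\quad \bar x_1\bar x_2\bar x_3,\quad x_1\bar x_2,\quad x_2\bar x_3,\quad x_3\bar x_1 .$$
If every two conditions of a complete rule set contain opposite literals, we may take $M\le k$ *whatever their length*. Keep one opposite pair for each two conditions and discard all other literals. The shortened conditions are still exclusive and exhaustive, so they define the same partition of $\mathcal X$.

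## 4. SOORMAX: Learning and Solving Smoothed OO-MDPs

Our agent, Smoothed Object-Oriented Rmax (*SOORMAX*), is given $n,k,M,G,H,\sigma,\epsilon,\delta$. It works under three assumptions.

**Assumption 1.** The rule set of each type is complete on the term vectors that can arise for that type. The rule sets are independently $\sigma$-smoothed, after everything else has been fixed.

**Assumption 2.** The agent observes which trials fire.

**Assumption 3.** A deterministic planner returns an optimal policy and its value for any fully specified model of this form, with specified rewards and stopping state–action pairs. Planner calls, evaluations of returned policies, and evaluations of the known functions in Definition 3 have unit cost.

We first describe the model learner, which needs no planner, and then the agent.

### 4.1. Model Learner

The learner receives $m$ examples $(x,y)$ with $\Pr[y=1\mid x]=f(x)$. We identify functions with their vectors of values on the sample, and use the inner product $\langle u,v\rangle=\frac1m\sum_t u_tv_t$.

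**Algorithm 1** `select`$(U,y,\eta)$, for a subspace $U$

1. For $i=1,\dots,n$, let $W_i=U+x_iU$, with orthogonal projector $P_i$.
2. Let $r$ minimize $\frac12\|r-y\|^2+\Psi(r)$, where $\Psi(r)=\frac{\eta^2}{n}\sum_i\cosh(\|P_ir\|/\eta)$.
3. Draw independent Poisson variables $Z_i$ with means $\kappa_i=\frac1n\cosh(\|P_ir\|/\eta)$.
4. Return $A=\{i:Z_i>0\}$.

The learner calls this routine in $R$ stages. Take $R=\lceil kM\ln(8k/\epsilon)\rceil$ for complete rule sets, and $R=\lceil 8Mk^2/\epsilon\rceil$ otherwise. Put
$$\eta_j=\sigma\beta^j,\qquad \Lambda=\ln(4n/\eta_R^2),\qquad S=\lceil 8R/(\epsilon\eta_R^2)\rceil,\qquad d=(1+S)^R,$$
where $\beta$ is the largest of $\frac12,\frac14,\dots$ satisfying
$$\Lambda\beta\le\frac{\epsilon^2}{800k^4M}.\tag{1}$$

**Algorithm 2** `learnRules`$(\sigma,\epsilon)$

1. Let $U_0$ be the constant functions.
2. For $j=1,\dots,R$, let $A_j=$ `select`$(U_{j-1},y,\eta_j)$. If $|A_j|>S$, abort and return $F=0$. Otherwise set $U_j=U_{j-1}+\sum_{i\in A_j}x_iU_{j-1}$.
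3. Fit $y$ by least squares on the at most $d$ monomials that generate $U_R$. Return this polynomial, clipped to $[0,1]$, as $F$.

### 4.2. Definitions and Data Structures

The agent uses parameters $\Delta,w,\theta,b,N,\epsilon'$, which are fixed in Section 5.2.

* Divide $[0,1]$ into *cells* of width $w$. The *label* of a rule is the midpoint of the cell containing its probability. Let $f^0_g(x)$ be the label of the type-$g$ rule that holds at $x$.
* For each type, the agent keeps a list of discovered labels, initially empty, with one copy of Winnow for each. Winnow learns a conjunction of at most $M$ literals online with $O(M\log n)$ mistakes, in $O(n)$ time per example (Littlestone, 1988).
* The *guess* $h_g(x)$ is the first discovered label whose copy accepts $x$. If there is none, it is the dummy label $0$.
* A *counterexample* is a point $x$ with label $q\ne h_g(x)$. If $q$ is new, it is added to the list. Otherwise a copy that erred on $x$ is updated: that of $h_g(x)$, or that of $q$ if $h_g(x)=0$.
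* For each discovered or dummy label $q$, the agent keeps a set $C_{g,q}$ of literals, initially all $2n$ of them.
* A trial $(g,x)$ is *known* if $x$ satisfies every literal of $C_{g,h_g(x)}$.
* A *test* is a triple $(g,q,\lambda)$ with $\lambda\in C_{g,q}$. It contains the type-$g$ trials with $h_g(x)=q$ and $\lambda$ false. Every unknown trial is in some test.
* In the *rounded model*, known trials fire with probability $h_g(x)$. An episode stops at the first step containing an unknown trial.
* A test is *live* if, under some policy in the rounded model, the first unknown trial exists and belongs to the test with probability at least $\theta$. Trials within a step are taken in list order.

For a live test, let $\pi$ be the planner's policy maximizing this probability. Let $D$ be the law, in the rounded model under $\pi$, of the term vector of the first unknown trial, conditional on its belonging to the test.

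We call the lists, the Winnow copies and the sets $C_{g,q}$ the agent's *memory*. For each test, the memory determines $D$.

### 4.3. Learning Algorithm

Let $\phi(t)=\min\{1,e^{b(t-\Delta^2)}\}$.

**Algorithm 3** *SOORMAX*. Repeat for at most $N$ rounds, using fresh episodes in each.

1. If no test is live, return an optimal policy of the rounded model, extended arbitrarily after a stop.
2. Take the first live test $(g,q,\lambda)$. Collect examples with $x\sim D$ by the procedure of Lemma 4.
3. Obtain $F$ from `learnRules`$(w/2,\epsilon')$.
4. On new examples, compute the average $\hat\Gamma$ of $(y-q)^2-(y-F(x))^2$.
5. With probability $\phi(\hat\Gamma)$, *probe*: take a new point $z\sim D$, label it by the midpoint of the cell containing $F(z)$, and process it if it is a counterexample.
6. If there was no probe, delete $\lambda$ from $C_{g,q}$.

The agent gives up if it runs out of rounds, fails to collect its examples, or discovers more than $k$ labels of one type.

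## 5. Analysis

We split the analysis in two parts. We first analyze the learner under a fixed distribution, and then show that the agent can supply it with such distributions.

### 5.1. Learning the Model

**Theorem 1.** *Let $D$ be any distribution on $\mathcal X$, fixed before the probabilities of a $\sigma$-smoothed rule set are drawn. From independent examples with $x\sim D$,* `learnRules` *returns $F$ with*
$$\mathbb E\,\mathbb E_{x\sim D}(F(x)-f(x))^2\le\epsilon .$$
*The outer expectation is over the probabilities, the examples and the algorithm. With $L=\ln(3kM/(\sigma\epsilon))$, its time and sample size are*

*(a) $n^{O(1)}\exp(O(k^2M^2L^3))$ for complete rule sets;*

*(b) $n^{O(1)}\exp(O(k^4M^2L/\epsilon^2))$ for arbitrary rule sets.*

We begin with the properties of a single stage.

**Lemma 1.** *Consider* `select`$(U,y,\eta)$ *for a real vector $y$ and $\eta\le1$. The minimizer $r$ is a smooth function of $y$, and its Jacobian $J$ is symmetric with $0\preceq J\preceq I$. Moreover:*

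*(i) If $\|y\|\le1$, then $\mathbb E|A|\le2/\eta^2$, and $\|P_ir\|\le\eta\ln(4n/\eta^2)$ for all $i$.*

*(ii) If $\partial$ denotes differentiation with respect to $y$ in direction $v$, then $\sum_A|\partial\Pr[A]|\le\|v\|/\eta$.*

*(iii) For every $v$, $\ \mathbb E\operatorname{dist}^2\big(v,\sum_{i\in A}W_i\big)\le\langle v,Jv\rangle$.*

**Proof.** Put $z_i=\|P_ir\|/\eta$. Let $e_i$ be the unit vector along $P_ir$, or zero if $P_ir=0$, and let $E_i$ be the projector onto its span. The function $\Psi$ is smooth, with Hessian $K=\sum_iK_i$, where
$$K_i=\frac1n\Big(\cosh z_i\;E_i+\frac{\sinh z_i}{z_i}(P_i-E_i)\Big)$$
and the ratio is read as $1$ at zero. Hence $\kappa_iE_i\preceq K_i\preceq\kappa_iP_i$. The minimizer satisfies $y=r+\nabla\Psi(r)$, so it is smooth in $y$ and $J=(I+K)^{-1}$.

(i) We have
$$\frac{\eta^2}n\sum_iz_i\sinh z_i=\langle y-r,r\rangle\le\frac14 .$$
Since $\cosh z\le1+z\sinh z$, it follows that $\mathbb E|A|\le\sum_i\kappa_i\le2/\eta^2$. In particular, $e^{z_i}\le2n\kappa_i\le4n/\eta^2$.

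(ii) We have $\partial\kappa_i=\frac{\sinh z_i}{n\eta}\langle e_i,Jv\rangle$. The derivative of the log-probability of $(Z_i)_i$ is $\sum_i(Z_i/\kappa_i-1)\,\partial\kappa_i$. Its second moment is
$$\sum_i\frac{(\partial\kappa_i)^2}{\kappa_i}\le\frac1{\eta^2}\sum_i\kappa_i\langle e_i,Jv\rangle^2\le\frac{\langle Jv,KJv\rangle}{\eta^2}\le\frac{\|v\|^2}{\eta^2}.$$
Cauchy–Schwarz gives the claim for $(Z_i)_i$, and hence for $A$, which is a function of it.

(iii) The vector $X=\sum_i(Z_i/\kappa_i)K_iJv$ lies in $\sum_{i\in A}W_i$ and has mean $KJv=v-Jv$. Using $K_i^2\preceq\kappa_iK_i$,
$$\mathbb E\|v-X\|^2=\|Jv\|^2+\sum_i\frac{\|K_iJv\|^2}{\kappa_i}\le\langle Jv,(I+K)Jv\rangle=\langle v,Jv\rangle.\qquad\square$$

For the next two lemmas, fix the sample inputs. They are independent of the rule probabilities. Consider the *noiseless run*, which calls `select` with $f$ in place of $y$ and never aborts. Expectations are over the rule probabilities and the selections.

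**Lemma 2.** *Fix a stage $j$ and a rule $\ell\ge1$. For each history $\omega=(A_1,\dots,A_{j-1})$, let $\tilde v_\omega=\sum_ia_{i,\omega}$, where $a_{i,\omega}\in U_{j-1}+x_iU_{j-1}$ and $\sum_i\|a_{i,\omega}\|\le3$. These vectors may depend on the conditions, but may depend on the rule probabilities only through $\omega$. Then*
$$\mathbb E\operatorname{dist}^2(v_\ell,U_j)\le\mathbb E\|v_\ell-\tilde v_\omega\|^2+24\Lambda\beta .$$

**Proof.** Write $v=v_\ell$. Fix all probabilities except $t=p_\ell$, which is uniform on an interval $[t_0,t_1]$ of length at least $\sigma$. Then $df/dt=v$ and $\|v\|\le1$.

Let $Q_t(\omega)$ be the probability of history $\omega$. The product rule and Lemma 1(ii) give
$$\sum_\omega\Big|\frac{dQ_t(\omega)}{dt}\Big|\le\sum_{1\le i<j}\frac1{\eta_i}\le\frac2{\eta_{j-1}}.$$

Let $r_\omega(t)$ be the minimizer at stage $j$ after history $\omega$, and put $\psi_\omega(t)=\langle\tilde v_\omega,r_\omega(t)\rangle$. By Lemma 1(i), $|\psi_\omega|\le3\eta_j\Lambda$. Also $\psi_\omega'=\langle\tilde v_\omega,Jv\rangle$. Integration by parts gives
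$$\mathbb E\langle\tilde v_\omega,Jv\rangle=\frac1{t_1-t_0}\int_{t_0}^{t_1}\sum_\omega Q_t(\omega)\psi_\omega'(t)\,dt\le3\eta_j\Lambda\Big(\frac2\sigma+\frac2{\eta_{j-1}}\Big)\le12\Lambda\beta .$$

Since $0\preceq J\preceq I$, expanding $\langle v-\tilde v_\omega,J(v-\tilde v_\omega)\rangle$ shows that
$$\langle v,Jv\rangle\le\|v-\tilde v_\omega\|^2+2\langle\tilde v_\omega,Jv\rangle .$$
Lemma 1(iii) finishes the proof. $\square$

Each stage therefore does almost as well as a step taken by someone who knows the conditions. We now show that such a step always makes progress.

**Lemma 3.** *In the noiseless run, $\mathbb E\operatorname{dist}^2(f,U_R)\le\epsilon/4$.*

**Proof.** Since $U_R$ contains the constants and $|p_\ell-p_0|\le1$,
$$\operatorname{dist}^2(f,U_R)\le k\sum_\ell\operatorname{dist}^2(v_\ell,U_R).\tag{2}$$

Let $u_\ell$ be the projection of $v_\ell$ onto $U_{j-1}$, so $\|u_\ell\|\le1$. Let $\mu_\ell(x)$ be the number of false literals of condition $\ell$, divided by $M$. Then $\mu_\ell=0$ where $v_\ell=1$, and $\mu_\ell\in[1/M,1]$ elsewhere. The product $\mu_\ell u_\ell$ is a sum of vectors from the spaces $U_{j-1}+x_iU_{j-1}$ whose norms total at most $1$. Both choices of $\tilde v$ below therefore satisfy the hypothesis of Lemma 2.

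*Complete rule sets.* Let $k'\le k$ be the number of rules, and take
$$\tilde v_\ell=u_\ell-\mu_\ell u_\ell+\frac1{k'}\sum_{\ell'}\mu_{\ell'}u_{\ell'} .$$
Fix a sample point $x$, satisfying rule $\ell^*$. Since $\sum_\ell v_\ell=1$, also $\sum_\ell u_\ell=1$. So the error vector $z=(u_\ell(x)-v_\ell(x))_\ell$ has coordinate sum zero.

Let $\Pi$ project $\mathbb R^{k'}$ onto the vectors of sum zero, and let $T=\operatorname{diag}(\mu_\ell(x))$. Because $\mu_\ell v_\ell=0$, the error vector of $\tilde v$ at $x$ is $(I-\Pi T\Pi)z$.

Every vector $z$ of sum zero has $z_{\ell^*}^2\le(k-1)\sum_{\ell\ne\ell^*}z_\ell^2$. Therefore
$$|z|^2\ge z^\top Tz\ge\frac1M\sum_{\ell\ne\ell^*}z_\ell^2\ge\frac{|z|^2}{kM}.$$
On these vectors, the symmetric map $I-\Pi T\Pi$ thus has eigenvalues in $[0,1-1/(kM)]$.

Put $\mathcal E_j=\sum_\ell\mathbb E\operatorname{dist}^2(v_\ell,U_j)$. Averaging over $x$ and applying Lemma 2 gives
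$$\mathcal E_j\le\Big(1-\frac1{kM}\Big)\mathcal E_{j-1}+24k\Lambda\beta,\qquad\mathcal E_0\le1 .$$
Hence $k\mathcal E_R\le ke^{-R/(kM)}+24k^3M\Lambda\beta\le\epsilon/4$ by (1). Now apply (2).

*Arbitrary rule sets.* Fix $\ell$ and drop the subscript. Let $e=\|v-u\|^2$. The vector $v-u$ is orthogonal to $1$ and to $u$, and $v$ is Boolean. Hence
$$\langle1-v,u\rangle=\langle v,v-u\rangle=e ,$$
which implies $\|(1-v)u\|^2\ge e^2$.

Take $\tilde v=(1-\mu)u$. This leaves the error unchanged where $v=1$. Elsewhere it multiplies the squared error by at most $1-1/M$. So $\|v-\tilde v\|^2\le e-e^2/M$.

Let $\bar e_j=\mathbb E\operatorname{dist}^2(v,U_j)$, a nonincreasing sequence, and let $\alpha=\epsilon/(4k^2)$. Lemma 2, Jensen's inequality and (1) give
$$\bar e_j\le\bar e_{j-1}-\frac{\bar e_{j-1}^2}M+\frac{\alpha^2}{2M}.$$
Suppose $\bar e_R>\alpha$. Then at every stage $\bar e_j\le\bar e_{j-1}-\bar e_{j-1}^2/(2M)$, and so $1/\bar e_j\ge1/\bar e_{j-1}+1/(2M)$. This gives $1/\bar e_R\ge R/(2M)\ge1/\alpha$, a contradiction. Thus $\bar e_R\le\alpha$, and (2) applies. $\square$

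**Proof of Theorem 1.** Restore the abort rule in the noiseless run. By Lemma 1(i) and Markov's inequality, it aborts with probability at most $\epsilon/4$.

*Label noise.* Given the inputs and the rule probabilities, the coordinates of $y-f$ are independent, with mean zero and variance at most $1$. For any subspace $W$ chosen independently of this noise,
$$\mathbb E\|P_W(y-f)\|^2\le\dim W/m .\tag{3}$$
The subspaces of the noiseless run are independent of the noise. Fitting $y$ on its final subspace and clipping therefore gives $\mathbb E\|F-f\|^2\le\epsilon/2+d/m$, including aborts.

The law of the output of `select` depends on its target only through the projection onto $W=\sum_iW_i$. Before an abort, $\dim W\le(n+1)d$. By Lemma 1(ii), replacing $f$ by $y$ changes this law by at most $\|P_W(y-f)\|/\eta_R$ in TV. Apply the hybrid bound along the noiseless run, and then (3). The real and noiseless runs differ in expected TV by at most $R\sqrt{(n+1)d/m}\,/\eta_R$. This also bounds the change in $\mathbb E\|F-f\|^2$, since that error lies in $[0,1]$.

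*Generalization.* Each level set $\{F>t\}$ is a halfspace in at most $d$ of the $2^n$ monomials. Such sets realize at most $2^{nd}(m+1)^{d+1}$ patterns on $m$ points, and $F=\int_0^1\mathbf 1\{F>t\}\,dt$. Symmetrization, contraction and Massart's lemma (Shalev-Shwartz & Ben-David, 2014, Ch. 26) now bound the expected largest gap between sample and population squared error by $O\big(\sqrt{d(n+\ln m)/m}\big)$.

Some $m=\operatorname{poly}(n,d,1/\eta_R,1/\epsilon)$ makes the three terms involving $m$ total at most $\epsilon/2$.

*Time.* The objective in `select` is $1$-strongly convex. Where its value is at most its value at $r=0$, its Hessian is at most $(1+\Psi/\eta^2)I\preceq3\eta^{-2}I$. Gradient descent therefore converges in time polynomial in $m$, $n$, $1/\eta$ and the number of digits required. An approximate minimizer $\hat r$ is the exact minimizer for the nearby target $\hat r+\nabla\Psi(\hat r)$. By Lemma 1(ii), the optimization error can thus be made negligible. The remaining work is linear algebra.

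Finally, $\ln(1/\beta)=O(L+\ln\ln n)$, so $\ln d=O(R^2(L+\ln\ln n))$. For $c\ge1$ we have $(\ln n)^c\le c^cn$, and $\ln R=O(L)$. The total cost is therefore $n^{O(1)}\exp(O(R^2L))$. Substituting the two values of $R$ gives (a) and (b). $\square$

### 5.2. Exploration

**Theorem 2.** *Under Assumptions 1–3,* SOORMAX *returns an $\epsilon$-optimal policy with probability at least $1-\delta$ over the rule probabilities and its run. With $L=\ln(3kMGH/(\sigma\epsilon\delta))$, its time and number of episodes are*
$$n^{O(1)}\exp\big(O(k^2M^2L^3)\big).$$
*Its number of planner calls is polynomial in $n,k,M,G,1/\sigma,1/\delta$.*

Let $B=O(GkM\log n)$ be $Gk$ times one more than Winnow's mistake bound. When the labels of each type are distinct, $B$ bounds the number of correctly labeled counterexamples. For a small absolute constant $c$, set in order
$$\Delta=\frac{c\sigma\delta}{Gk^2},\qquad P=\frac{2B}{\Delta^2}+1,\qquad N=2nGk+\Big\lceil\frac{8P}\delta\Big\rceil,\qquad b=\frac{2\ln N}{\Delta^2},$$
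$$w=c\min\Big\{\frac\delta{Pb},\frac\Delta{HG},\frac\epsilon{H^2G}\Big\},\qquad\rho=\frac{c\delta w}{Gk},\qquad\epsilon'=\frac{c\delta\rho^2}P,\qquad\theta=\frac\epsilon{8HnG(k+1)},$$
rounding $w$ down so that $1/w$ is an integer. Note that $1/w$ and $1/\epsilon'$, the quantities that govern the learner's cost, are only polylogarithmic in $n$.

Call the draw of probabilities *good* if:

1. labels of different rules of one type differ by at least $\Delta$;
2. each rule's cell lies in $[\Delta,1-\Delta]$ and in the rule's smoothing interval;
3. each rule's probability is more than $\rho$ from the ends of its cell.

Call a memory *sound* if every discovered label belongs to a rule, $C_{g,q}$ contains that rule's condition, and each $C_{g,0}$ contains all $2n$ literals. With a sound memory, every known trial has $h_g(x)=f_g^0(x)$.

The next lemma removes the influence of the exact probabilities on the states visited.

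**Lemma 4.** *Given a good draw, a sound memory and a live test of type $g$, the agent can generate $m$ examples whose joint law is within $\zeta$ in TV of independent examples with $x\sim D$ and $\Pr[y=1\mid x]=f_g(x)$. The cost is polynomial in $m,n,k,G,H,1/\theta,1/\Delta,1/\zeta$.*

**Proof.** All episodes follow $\pi$ and end after executing the first step with an unknown trial. Call the trials of the earlier steps the *prefix*. If there is no such step, the prefix is the whole episode.

First run $m_0$ episodes. For each rule, record the outcome of its first trial in each prefix that contains it. Let $\hat p$ be the average, clipped to the rule's cell, or the midpoint if there are no records.

Suppose the rule occurs in a prefix with probability $\alpha>0$. The number $Y$ of records is binomial with parameters $m_0,\alpha$. Given $Y$, the records are independent with mean $p$. Hence
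$$\mathbb E|\hat p-p|\le\mathbb E(Y+1)^{-1/2}\le(m_0\alpha)^{-1/2}.\tag{4}$$

Next run $m_1$ episodes. Keep an episode whose first unknown trial belongs to the test with probability
$$\frac13\prod_{\text{prefix trials}}\frac{q^{o}(1-q)^{1-o}}{\hat p^{\,o}(1-\hat p)^{1-o}},$$
where $o$ is the trial's outcome, and $q$ and $\hat p$ are the label and estimate of its rule. Each of the at most $HG$ factors is at most $1+w/\Delta$, so this is a probability. From a kept episode, output the term vector and outcome of the first unknown trial.

If every $\hat p$ equaled $p$, the product would convert the law of the prefix exactly into its law in the rounded model. Episodes would be kept with probability at least $\theta/3$ and would give exactly the desired examples. Then $m_1=O((m+\ln(2/\zeta))/\theta)$ episodes suffice, except with probability $\zeta/2$.

Using $\hat p$ changes the probability of keeping an episode by at most $\Delta^{-1}\sum_{\text{prefix}}|\hat p-p|$. A rule occurs in the prefix at most $HG\alpha$ times in expectation. By (4), the expected change is at most $kG^2H/(\Delta\sqrt{m_0})$. Choose $m_0$ so that $m_1$ times this is at most $\zeta/2$. $\square$

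It remains to remove the influence of the exact probabilities on the agent's decisions. A union bound over all rounds would need $\epsilon'<1/n$, which Theorem 1 cannot deliver in polynomial time. Instead, we charge the learner's errors only to the probes.

**Proof of Theorem 2.**

*Conditioning.* Two given probabilities are within $\Delta+w$ of each other with probability at most $2(\Delta+w)/\sigma$. The same bound holds for one probability being within $\Delta+w$ of an end of its interval. Given properties 1 and 2, a rule violates property 3 with probability $2\rho/w$. So the draw is good except with probability $O(c\delta)$.

Condition on all the labels and on goodness. The rule probabilities are then still independent and uniform, on intervals of length $w-2\rho\ge w/2$.

*An ideal agent.* Consider an agent that replaces $\hat\Gamma$ by
$$\Gamma=\mathbb E_D(f_g^0-q)^2,$$
draws $z$ exactly from $D$, and labels it $f^0_g(z)$. The law of its run depends on the labels, but not on the positions of the probabilities within their cells.

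Its memory stays sound. Indeed, suppose $q=0$, or $\lambda$ belongs to the true condition of $q$. Then every point in the support of $D$ has a label at least $\Delta$ from $q$. So $\Gamma\ge\Delta^2$ and $\phi(\Gamma)=1$, and $\lambda$ is not deleted.

A probe yields a counterexample with probability at least $\Gamma$. The expected number of probes with $\Gamma\ge\Delta^2/2$ is therefore at most $2B/\Delta^2$. In any other round, $\phi(\Gamma)\le1/N$. Consequently
$$\mathbb E\sum_{\text{rounds}}\phi(\Gamma)=\mathbb E[\text{number of probes}]\le P.\tag{5}$$
There are at most $2nGk$ deletions. By Markov's inequality, the ideal agent runs out of rounds with probability at most $\delta/8$.

When no test is live, every policy meets an unknown trial in the rounded model with probability at most $2nG(k+1)\theta=\epsilon/(4H)$. Up to that point, the true and rounded episodes can be coupled to agree except with probability $HGw$. Every policy's values in the two models thus differ by at most $\epsilon/4+H^2Gw\le\epsilon/2$. So the returned policy is $\epsilon$-optimal.

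*One round of the real agent.* Fix a sound memory with a live test. Apply Lemma 4, with $\zeta=c\delta/N$, to all the examples needed in the round. At a cost of $\zeta$ in TV, we may treat them as exact.

Let $\xi=\mathbb E_D(F-f_g)^2$. Given $F$, the mean of $\hat\Gamma$ is $\mathbb E_D(f_g-q)^2-\xi$, and $|\mathbb E_D(f_g-q)^2-\Gamma|\le w$. Use $O(w^{-2}\ln(1/\zeta))$ examples in step 4. By Hoeffding's inequality, except with probability $\zeta$,
$$\Gamma-\xi-2w\le\hat\Gamma\le\Gamma+2w .$$
The upper bound holds however badly the learner performs.

The function $\ln\phi$ is nondecreasing and $b$-Lipschitz, and $2bw\le1$. Therefore
$$|\phi(\hat\Gamma)-\phi(\Gamma)|\le\phi(\Gamma)\,b\,(\xi+4w).$$

Couple the two agents by using the same uniform variable for the probe decision and the same point $z$. The real agent mislabels $z$ only if $|F(z)-f_g(z)|>\rho$, which has probability at most $\xi/\rho^2$. For fixed rule probabilities, the TV between the two agents' next memories is thus at most
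$$2\zeta+\phi(\Gamma)\,\mathbb E\big[b(\xi+4w)+\xi/\rho^2\big],\tag{6}$$
where the expectation is over the learner's run.

*All rounds.* Both agents' memories are Markov chains. Apply the hybrid bound *along the ideal run*, and then average over the rule probabilities. The ideal memory, and hence $D$, is independent of these probabilities under our conditioning. Theorem 1(a), with smoothing parameter $w/2$, therefore gives $\mathbb E\xi\le\epsilon'$ at each fixed ideal memory.

By (5) and (6), the expected TV between the two runs is at most
$$2N\zeta+P\big(b\epsilon'+4bw+\epsilon'/\rho^2\big)=O(c\delta),$$
where we used $b\le1/\rho^2$. For small $c$, the total failure probability is at most $\delta$.

*Cost.* Each of the $N$ rounds makes at most $2nG(k+1)+1$ planner calls. Its other costs are polynomial in the parameters and in the cost of one call to `learnRules`. Since $\ln(1/w)$ and $\ln(1/\epsilon')$ are $O(L+\ln\ln n)$, that call costs
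$$n^{O(1)}\exp\big(O(k^2M^2(L+\ln\ln n)^3)\big).$$
For $a\ge2$ and $t\ge1$, we have $a\ln^3t\le t+O(a\ln^3a)$, as one sees by comparing $t$ with a large constant times $a^2$. Take $t=\ln n$ and $a=O(k^2M^2)$, so that $\ln a=O(L)$. The stated bound follows. $\square$

## 6. Limits of the Assumptions

### 6.1. Distinct Probabilities Do Not Replace Smoothing

*DOORMAX* assumes that different rules have different effects. The obvious stochastic analogue is that they have well-separated probabilities. The orthogonality argument of Blum et al. (1994) shows that this does not suffice for statistical-query algorithms. Such algorithms see only expectations of functions $\psi(x,y)\in[-1,1]$, up to a tolerance $\tau$.

**Proposition 1.** *Fix an even $M$ and let $k=2^M$. There is a family of complete rule sets, with probabilities $1/k$ apart, for which reaching squared error $1/64$ under the uniform distribution with $Q\ge1$ statistical queries of tolerance $\tau\le1$ requires $Q/\tau^2=\Omega_M(n^{M-1})$.*

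**Proof.** Encode terms by $\pm1$. For a set $V=\{i_1<\dots<i_M\}$, let $\chi_V=\prod_{i\in V}x_i$ and
$$f_V=\frac12+\chi_V\sum_{j=1}^M2^{-j-1}x_{i_j}.$$
For even $M$, multiplication by $\chi_V$ permutes the sign patterns on $V$. So the $2^M$ values of $f_V$ are distinct and spaced by $2^{-M}$.

Answer every query as if $f=1/2$. The answer is invalid for $V$ only if $\psi(\cdot,1)-\psi(\cdot,0)$ has a Fourier coefficient of magnitude above $2\tau$ at some $V\setminus\{i_j\}$. By Parseval's identity there are at most $1/\tau^2$ such coefficients, and each concerns at most $n$ sets.

Since $f_V$ has variance at least $1/16$, success requires $\mathbb E[(F-\frac12)(f_V-\frac12)]>1/50$. By the same argument, one hypothesis $F$ with values in $[0,1]$ achieves this for $O(n)$ sets. For each setting of its random bits, the algorithm therefore succeeds on $O(nQ/\tau^2)$ of the $\binom nM$ sets. $\square$

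### 6.2. Exploration Needs Completeness

Diuk et al. observed that their worst case comes from the many ways an action can fail. Theorem 1(b) shows that a default region does not prevent model learning. It does prevent efficient exploration, even with smoothing, by the familiar combination-lock argument (see Li et al., 2008).

**Proposition 2.** *With one $\frac14$-smoothed rule and a default region, finding a $\frac14$-optimal policy with probability $\frac12$ can require $\frac12\binom nM-2$ episodes, with $G=1$ and $H=M+2$.*

**Proof.** The agent turns on $M$ of $n$ switches by known deterministic moves. It then makes one trial and receives reward $1$ if the trial fires. The rule requires a uniformly random $M$-set $V$ of switches to be on, and has probability uniform in $[\frac34,1]$. The default probability is at most $\frac14$.

Until the agent tries $V$, its observations are those of a world with no rule. A run of $E$ episodes in that world tries at most $E$ sets. Its output policy plays at most two sets with probability at least $\frac12$, and a $\frac14$-optimal policy must play $V$ that often. The success probability is therefore at most $(E+2)/\binom nM$. $\square$

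## 7. Conclusions and Future Work

We showed that perturbing one probability per rule removes the $n^{\Omega(M)}$ search from learning stochastic OO-MDP dynamics. For complete rule sets with known, observed effects, and given a planner, it also removes that search from exploration in a stationary environment. No independence among the terms and no hierarchy among the rules is needed.

Our bounds are not fully polynomial, and we do not claim that they are practical. They improve on enumeration when the number of candidate terms is large relative to the other parameters. The main loss arises because each stage of the learner works at a finer scale than the one before. It remains open whether the dependence on $k$, the horizon and the accuracy can be made polynomial while the exponent of $n$ stays fixed. A second question is whether the effects themselves can be learned within the same bounds.
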